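\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\cut}[1]{\| #1 \|_{\square}}
\newcommand{\SBM}{\mathcal{G}(n,p,q)}

\begin{document}

\title{When does the mean of unlabeled networks\\ keep their community structure?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks whose vertices cannot be matched in advance are averaged by computing a Fr\'echet mean modulo relabeling. We determine when this mean retains the structure of a sample from the balanced two-community stochastic block model. The networks have $n$ vertices, and their average degree $d$ exceeds every power of $\log n$.

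For the Procrustes distance, the mean converges to the block model if and only if $d\gg\sqrt{n/\log n}$. When $d$ is of order $\sqrt{n/\log n}$, we compute the limit. It is a block model with weaker communities, and the attenuation is given by an explicit fixed point equation whose relevant solution can jump. The failure persists however large the sample is, although a single network suffices to recover the communities exactly. Its cause is a spurious subnetwork with $(1+o(1))\,n\log n/\log(n/d)$ edges, which the optimal alignment makes almost all the networks share. For the edit distance and polynomially small edge density, the entire mean has this number of edges.

\medskip
\noindent Keywords: Fr\'echet mean; unlabeled networks; stochastic block model; phase transition
\end{abstract}

\section{Introduction}

A mean network is useful only if it resembles the networks that it summarizes. Meyer \cite{meyer24} proposed a test of this requirement: draw the sample from a stochastic block model, and compare its Fr\'echet mean with the model. He studied the Hamming and resistance distances between networks that share one labeled vertex set.

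With common labels, the entrywise average of the adjacency matrices is always available, and it estimates the model. Without them, as for personal networks, molecules or anonymized data, the entrywise average is meaningless. The standard substitute is the Fr\'echet mean for a distance that is minimized over all relabelings \cite{calissano24,jain16,jiang01,kolaczyk20}. We carry out Meyer's test for this mean.

The outcome is not governed by the difficulty of finding the communities. These can be recovered exactly from each network once the average degree $d$ is much larger than $\log n$ \cite{abbe18}. Matching the communities and averaging then recovers the model. The Fr\'echet mean chooses a different alignment unless $d\gg\sqrt{n/\log n}$.

\subsection{Relation to existing work}

{\bfseries Means of labeled random networks.} The Hamming mean of an inhomogeneous random network is obtained by thresholding \cite{meyer22,meyer24}. Feng, Tang and Hu \cite{feng26} identify the means of Erd\H{o}s--R\'enyi graphs, for a Laplacian distance, as quasi-regular graphs. No alignment enters these problems.

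\medskip\noindent
{\bfseries Means in quotient spaces.} Jain \cite{jain16} and Kolaczyk et al.\ \cite{kolaczyk20} describe the geometry of unlabeled networks. For fixed $n$ they obtain convergence of the sample mean to the population mean, and uniqueness for distributions with small support. These results do not locate the mean of a random graph ensemble. Fr\'echet means in quotient spaces are known to be biased \cite{devilliers17}, and aligning noise is known to create patterns in electron microscopy \cite{henderson13}. We know of no earlier threshold or limit for this bias in a model of large networks.

\medskip\noindent
{\bfseries Alignment of independent random graphs.} The closest probabilistic work concerns the largest overlap of two Erd\H{o}s--R\'enyi graphs. Ding, Du and Gong \cite{ding22} and Du, Gong and Huang \cite{du23} find its leading order on both sides of a transition at $d\asymp\sqrt{n\log n}$. We align many networks, and the leading order does not settle our question: the communities enter at relative order $1/\log n$. We therefore need matching upper and lower bounds for the second term. General embedding theorems such as \cite{park24} lose at least a constant factor in the edge probability, which is too much here. Our lower bound refines two classical ideas: balanced graphs made of a cycle and evenly spread chords \cite{rv86}, and greedy packing by Janson's inequality \cite{rucinski92}.

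\subsection{Content of the paper: main contributions}

{\bfseries The edit distance.} The unlabeled version of the Hamming mean of sparse networks has $(1+o(1))\,n\log n/\log(n/d)$ edges (Theorem~\ref{thm1}). For instance, networks of average degree $\sqrt n$ have a mean of average degree $4+o(1)$. The labeled mean is empty \cite{meyer24}.

\medskip\noindent
{\bfseries The Procrustes distance.} Our main result, Theorem~\ref{thm2}, shows that the mean recovers the block model if and only if $d^2\log n/n\to\infty$. It gives the exact limit in the critical window and bounds what remains of the communities below it.

\subsection{Outline of the paper}

Section~\ref{model} defines the ensemble and the distances. Section~\ref{results} states the theorems and derives them from a few lemmata. Section~\ref{discussion} discusses their scope. The longer proofs are in Section~\ref{proofs}.

\section{Network ensemble and distances}\label{model}

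\subsection{The network ensemble}

Let $n$ be even. A vector in $\{\pm1\}^n$ is \emph{balanced} if its entries sum to zero. Fix a balanced $\sigma$. In a network $A\sim\SBM$, each pair $\{i,j\}$ is an edge independently, with probability $p$ if $\sigma_i=\sigma_j$ and $q$ otherwise. We identify a network with its adjacency matrix and with its edge set. Put
\[
\rho=\frac{p+q}2,\qquad d=n\rho,\qquad \theta=\frac{p-q}{p+q},\qquad
\beta=\log\frac1\rho,\qquad \kappa=\frac{\log n}{\beta}.
\]
With $\bJ$ the all-ones matrix, the block model of \emph{contrast} $t$ is
\[
P_t=\rho\,(\bJ+t\,\sigma\sigma^T).
\]
Thus $\E A=P_\theta$ off the diagonal. The sample consists of independent networks $A^{(1)},\dots,A^{(N)}$ from $\SBM$. Throughout, $n\to\infty$ and
\begin{equation}\label{standing}
\theta\in(0,1)\text{ is fixed},\qquad \frac{\log d}{\log\log n}\to\infty,\qquad N\ge N_0=\lceil\log^3n\rceil .
\end{equation}
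There is no upper bound on $N$. The model is \emph{sparse} if $\rho\le n^{-\alpha}$ for some fixed $\alpha>0$. In that case $1\le\kappa\le1/\alpha$.

``With high probability'' means with probability tending to one. Error terms are uniform over all relabelings, and constants may depend on the fixed parameters. We write $\avg$ for an arithmetic average.

\subsection{The edit and Procrustes distances between networks}

For symmetric matrices let $\langle X,Y\rangle=\sum_{i<j}X_{ij}Y_{ij}$ and $\|X\|^2=\langle X,X\rangle$. For a permutation $\pi$, let $X^\pi_{ij}=X_{\pi(i)\pi(j)}$.

\begin{definition}
The Procrustes distance between weighted networks is $\delta_P(X,Y)=\min_\pi\|X-Y^\pi\|$. The edit distance between unweighted networks is $\delta_E(X,Y)=\min_\pi\sum_{i<j}|X_{ij}-Y^\pi_{ij}|$.
\end{definition}

\subsection{The cut distance}

We compare the large scale structure of two networks with the usual cut norm,
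\[
\cut{X}=\max_{x,y\in\{\pm1\}^n}|x^TXy|,\qquad
\delta_\square(X,Y)=\frac1{nd}\min_\pi\cut{X-Y^\pi}.
\]
For $t,t'\ge0$ we have $\delta_\square(P_t,P_{t'})=|t-t'|$. Convergence to $P_\theta$ in this distance is a modest demand, since a single network of the sample meets it (Lemma~\ref{basic}).

\section{Main Results}\label{results}

\subsection{The sample Fr\'echet mean}

\begin{definition}
A sample Fr\'echet mean $\hmu$ for a distance $\delta$ is a minimizer of $W\mapsto\avg_k\delta^2(W,A^{(k)})$. The minimum is over simple networks for $\delta_E$, and over networks with nonnegative weights for $\delta_P$.
\end{definition}

Our theorems hold for all minimizers. An \emph{alignment} is a list of permutations $\pi_1,\dots,\pi_N$. It produces relabeled networks $X^{(k)}=(A^{(k)})^{\pi_k}$ with community vectors $\tau^{(k)}=\sigma\circ\pi_k$. We associate with it
\[
M=\avg_kX^{(k)},\qquad C=\avg_k\tau^{(k)}(\tau^{(k)})^T,\qquad
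Q=\avg_{k\ne l}\langle X^{(k)},X^{(l)}\rangle=\sum_e\frac{c_e(c_e-1)}{N(N-1)} .
\]
Here $e$ runs over the pairs of vertices and $c_e=NM_e$. A pair is \emph{heavy} if $M_e>1/8$, and \emph{light} otherwise. Let $\cB$ be the set of heavy pairs. We use two functions on $[-1,1]$,
\begin{align*}
\psi(r)&=\tfrac{1+r}2\log(1+\theta)+\tfrac{1-r}2\log(1-\theta)=\psi(0)+\tfrac r2\log\tfrac pq,\\
I(r)&=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r).
\end{align*}

\subsection{The sample Fr\'echet mean computed with the edit distance}

\begin{theorem}\label{thm1}
Assume \eqref{standing} and that the model is sparse. With high probability, every sample Fr\'echet mean for the edit distance has $(\kappa+o(1))\,n$ edges.
\end{theorem}

The proof uses two lemmata. The first constructs one network that is contained in almost every member of the ensemble. Its second order term will be needed for Theorem~\ref{thm2}. Call a pair $(z,r)$ \emph{admissible} in each of the following cases.
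\begin{enumerate}
\item[(a)] $r=0$ and $z=\max\big\{0,\ \max_{0\le x\le1}[\kappa\psi(x^2)-I(x)]\big\}$.
\item[(b)] $r=1$ and $z=\kappa\psi(1)-I(1)$.
\item[(c)] $d^2\log n/n$ has a limit in $(0,\infty)$, $r\in[0,1]$ is fixed, and $z=2\psi(r)-I(r)$.
\end{enumerate}

\begin{lemma}\label{common}
Let the model be sparse, let $(z,r)$ be admissible, and fix $\eps>0$. There are a deterministic network $B$ with $(\kappa+o(1))n$ edges and a balanced vector $\xi$ with the following properties. First,
\[
\beta|B|\ge\log n!+(z-\eps-o(1))\,n .
\]
Second, with probability at least $1-e^{-n}$, some permutation $\pi$ satisfies $B\subset A^\pi$ and $|(\sigma\circ\pi)\cdot\xi|\ge(r-o(1))n$.
\end{lemma}

Lemma~\ref{common} is proved in Section~\ref{pf-common}. The second lemma limits what any alignment can achieve.

\begin{lemma}\label{density}
Let the model be sparse. With probability at least $1-n^{-6}$, every alignment and every vertex set $S$ satisfy
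\[
\sum_{e\in\cB,\ e\subset S}M_e\le(\kappa+o(1))|S|.
\]
In particular, $|\cB|\le9\kappa n$.
\end{lemma}

\begin{proof}
Fix a set $\mathcal E$ of $j\ge1$ pairs that spans $v$ vertices. The permutations have at most $n^{vN}$ restrictions to these vertices. For each choice, the probability that $\sum_{e\in\mathcal E}c_e\ge x$ is at most $2^{Nj}p^x$. Take $x=N(v\log n+j)/\log(1/p)$. Outside an event of probability at most $\sum_{j\ge1}n^{2j}(2/e)^{Nj}\le n^{-6}$, every $\mathcal E$ satisfies
\[
\sum_{e\in\mathcal E}M_e\le\frac{v\log n+j}{\log(1/p)}.
\]
Finally, $\log(1/p)=\beta+O(1)$, and $j\le8\sum_{e\in\mathcal E}M_e$ when $\mathcal E\subset\cB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Put $w_k=2|A^{(k)}|/(nd)$. With high probability $\avg_k|w_k-1|=o(1)$. The Hamming distance between a network $W$ and $X^{(k)}$ is $|A^{(k)}|+y_k$, where $y_k=|W|-2\langle W,X^{(k)}\rangle$ and $|y_k|\le|W|$. A mean, together with its best alignment, therefore minimizes
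\[
\avg_k\Big(w_ky_k+\frac{y_k^2}{nd}\Big)=\sum_{e\in W}(1-2M_e)+o(|W|)+\avg_k\frac{y_k^2}{nd}.
\]
Let $B$ be given by Lemma~\ref{common} in case (a). With high probability, all but a fraction $e^{-n/2}$ of the sample can be relabeled to contain $B$. The value at $W=B$ is then $-(\kappa+o(1))n$.

For any $W$, the last term of the objective is nonnegative, and each light edge has $1-2M_e\ge3/4$. Since $|\cB|=O(n)$, a minimizer satisfies
\[
\sum_{e\in W\cap\cB}M_e-\sum_{e\in W\cap\cB}(1-M_e)-\tfrac12|W\setminus\cB|\ge(\kappa-o(1))n .
\]
By Lemma~\ref{density}, the first sum is at most $(\kappa+o(1))n$. Hence it equals $(\kappa+o(1))n$, and the other two terms are $o(n)$. This gives $|W|=(\kappa+o(1))n$.
\end{proof}

\subsection{The sample Fr\'echet mean computed with the Procrustes distance}

For $\gamma\ge0$ and $r\in[0,1]$, define
\[
\Phi_\gamma(r)=\frac{\gamma\theta^2}{4}\,r^4+r\log\frac pq-I(r).
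\]
This is the free energy functional of the four-spin Curie--Weiss model in an external field. Its maximizers lie in $(0,1)$ and solve
\begin{equation}\label{fixedpoint}
r=\tanh\Big(\log\frac pq+\gamma\theta^2r^3\Big).
\end{equation}

\begin{theorem}\label{thm2}
Assume \eqref{standing}, and let $d^2\log n/n\to\gamma\in[0,\infty]$. With high probability, every sample Fr\'echet mean $\hmu$ for the Procrustes distance has the following properties.
\begin{enumerate}
\item[(i)] If $\gamma=\infty$, then $\delta_\square(\hmu,P_\theta)=o(1)$.
\item[(ii)] If $0<\gamma<\infty$, then $\delta_\square(\hmu,P_{\theta r^2})=o(1)$ for a maximizer $r$ of $\Phi_\gamma$.
\item[(iii)] If $\gamma=0$, then $\delta_\square(\hmu,P_0)\le\min\{16\theta^3,(1-c)\theta\}+o(1)$, where $c=c(\theta)>0$.
\item[(iv)] If $\gamma<\infty$, then for each fixed $w\in(0,1)$ the number of edges of $\hmu$ with weight at least $w$ is $(\kappa+o(1))n$.
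\end{enumerate}
Consequently, under \eqref{standing}, $\delta_\square(\hmu,P_\theta)\to0$ in probability if and only if $d\gg\sqrt{n/\log n}$.
\end{theorem}

\begin{remark}
The threshold has a simple heuristic explanation. Relabeling a network offers an entropy budget of $\log n!$, and forcing one prescribed edge costs about $\beta$. This buys about $\kappa n$ common edges. Placing each vertex in a prescribed community with probability $(1+r)/2$ costs $nI(r)$, which is the price of $nI(r)/\beta$ common edges. In return, it increases the overlap of the remaining edges by $d^2\theta^2r^4/2$. The two effects are comparable when $d^2\asymp n/\log n$. The linear term of $\Phi_\gamma$ appears because common edges are cheaper inside a community.
\end{remark}

\begin{remark}
As $\gamma$ goes from $0$ to $\infty$, the maximizer goes from $(p^2-q^2)/(p^2+q^2)$ to $1$. If $r=1/2$ solves \eqref{fixedpoint}, then $\Phi_\gamma''(1/2)=3\log3-6\log(p/q)-4/3$. This is positive for $p/q\le4/3$. For such models the maximizer starts below $1/2$ and never equals $1/2$, so the limiting contrast of the mean is discontinuous in $\gamma$.
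\end{remark}

The proof compares a lower and an upper bound on $Q$. We first record why $Q$ and $C$ are the relevant quantities.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(1)] The Procrustes means are the matrices $M$ of the alignments that maximize $Q$.
\item[(2)] $\E\cut{A-P_\theta}=o(nd)$. Hence, with high probability, every alignment satisfies
\begin{equation}\label{MC}
\cut{M-\rho(\bJ+\theta C)}=o(nd).
\end{equation}
\item[(3)] For fixed $k\ne l$, with probability at least $1-n^{-n}$, every alignment satisfies
\[
\langle X^{(k)},X^{(l)}\rangle=\frac{d^2}2\Big(1+\theta^2\Big(\frac{\tau^{(k)}\cdot\tau^{(l)}}n\Big)^2\Big)+O\big(d\sqrt{n\log n}+n\log n\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the identity
\[
\avg_k\|W-X^{(k)}\|^2=\|W-M\|^2+\tfrac{N-1}N\big(\avg_k|A^{(k)}|-Q\big).
\]
Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors give $\E\cut{A-P_\theta}=O(n\sqrt d)$. The left side of \eqref{MC} is at most $\avg_k\cut{A^{(k)}-P_\theta}$, which proves (2). For fixed permutations, the overlap in (3) is a sum of independent Bernoulli variables. Its expectation is the stated main term up to $O(n)$. Apply Bernstein's inequality and a union bound over the $n!^2$ pairs of permutations.
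\end{proof}

\begin{lemma}\label{lower}
Let the model be sparse and let $(z,r)$ be admissible. With high probability,
\begin{equation}\label{LB}
\beta\max Q\ge\log n!+(z-o(1))n+(1-o(1))\frac{\beta d^2}2(1+\theta^2r^4).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\eps>0$. Relabel each network by the first permutation that satisfies Lemma~\ref{common}, or by the identity if there is none. The pairs $(X^{(k)},\tau^{(k)})$ are then independent copies of a pair $(X,\tau)$. With high probability, the edges of $B$ contribute $|B|-o(1)$ to $Q$.

The contribution of the other pairs is a $U$-statistic with expectation $\nu=\|\overline M\|^2$, where $\overline M$ is $\E X$ with its entries on $B$ set to zero. Since $|B|=o(nd)$, Lemma~\ref{basic}(2) gives $\cut{\overline M-\rho(\bJ+\theta\,\E\tau\tau^T)}=o(nd)$. With $W=\rho(\bJ+\theta r^2\xi\xi^T)$, we obtain
\[
\nu\ge2\langle\overline M,W\rangle-\|W\|^2\ge(1-o(1))\frac{d^2}2(1+\theta^2r^4).
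\]
By Lemma~\ref{basic}(3), the kernel of the $U$-statistic has second moment at most $O(d^2+n\log n)\nu+1$. The variance of the statistic is at most $2/N$ times this quantity. As $N\ge\log^3n$, its standard deviation is $o(\nu+d^2+n/\log n)$. Apply Chebyshev's inequality, and let $\eps$ tend to zero slowly.
\end{proof}

The upper bound needs a measure of how much an alignment constrains each vertex. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $C/n$, with orthonormal eigenvectors $u_1,u_2,\dots$. The eigenvalues sum to one. With $b=\lfloor\log\log n\rfloor$, put
\[
\Lambda=\sum_l\lambda_l^2=\avg_{i,j}C_{ij}^2,\qquad
a_i=\Big(n\sum_{l\le b}\lambda_lu_l(i)^2\Big)^{1/2}\le1,\qquad
\bar\lambda=\sum_{l\le b}\lambda_l=\avg_ia_i^2 .
\]
Given a rooted forest $T$ on the vertex set, let $r_i=\max\{a_i,|C_{ii'}|\}$ if $i$ has parent $i'$, and let $r_i=a_i$ if $i$ is a root. Since $\lambda_l\le1/b$ for $l>b$,
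\begin{equation}\label{chain}
\Lambda-1/b\le\lambda_1\bar\lambda\le\bar\lambda^2\le\big(\avg_ir_i^2\big)^2\le\avg_ir_i^4 .
\end{equation}
Finally, let $Q_\circ$ be the contribution of the light pairs to $Q$, and let $D=\sum_{e\in\cB}(1-M_e)$.

\begin{lemma}\label{upper}
Let the model be sparse and $N=N_0$. With probability at least $1-n^{-5}$, for every alignment, every rooted forest and $t\in\{1,2\}$,
\begin{equation}\label{UB}
\begin{split}
\beta\Big(Q+(t-1)Q_\circ+\frac D{16}\Big)\le{}&\log n!+\sum_{e\in\cB}\psi(C_e)-\sum_iI(r_i)\\
&+(t+o(1))\frac{\beta d^2}2(1+\theta^2\Lambda)+o(n).
\end{split}
\end{equation}
\end{lemma}

\begin{lemma}\label{forest}
Let the model be sparse and $N=N_0$. With probability at least $1-n^{-5}$, every alignment admits a forest $T$ such that
\[
\sum_{e\in\cB}|C_e|\le\kappa\sum_{e\in T}|C_e|+3D+o(n).
\]
\end{lemma}

These lemmata are proved in Sections~\ref{pf-upper} and~\ref{pf-forest}.

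\begin{proof}[Proof of Theorem~\ref{thm2}]
Take any alignment that maximizes $Q$, so that $\hmu=M$. By \eqref{MC}, parts (i)--(iii) are statements about $C$. By passing to subsequences, we may assume that either $d>n^{0.6}$ for all $n$, or $d\le n^{0.6}$ for all $n$.

\medskip\noindent
\emph{Step 1: a criterion for $C$ to be nearly of rank one.} Suppose that $r$ is bounded away from zero and that, for some numbers $r_i\in[a_i,1]$,
\begin{equation}\label{criterion}
\lambda_1=r^2+o(1),\qquad\Lambda=r^4+o(1),\qquad\avg_i(r_i-r)^2=o(1).
\end{equation}
Let $y=\sqrt{n\lambda_1}\,u_1$. Then $\avg_{i,j}(C_{ij}-y_iy_j)^2=\Lambda-\lambda_1^2=o(1)$. Also $|y_i|\le r_i$, so
\[
\avg_i(r_i-|y_i|)^2\le\avg_ir_i^2-\lambda_1=o(1).
\]
Thus $\cut{C-r^2\xi\xi^T}=o(n^2)$, where $\xi$ is the sign vector of $y$. The entries of $C$ sum to zero, so changing $o(n)$ signs makes $\xi$ balanced. By \eqref{MC}, $\delta_\square(M,P_{\theta r^2})=o(1)$.

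Since $\Lambda\le\lambda_1\le1$, the single condition $\Lambda=1-o(1)$ implies \eqref{criterion} with $r=r_i=1$.

\medskip\noindent
\emph{Step 2: the case $d>n^{0.6}$.} With high probability, Lemma~\ref{basic}(3) applies to all but a fraction $n^{-n/2}$ of the pairs $k\ne l$. Moreover $\Lambda=\avg_{k,l}(\tau^{(k)}\cdot\tau^{(l)}/n)^2$. Every alignment therefore has $Q=\frac{d^2}2(1+\theta^2\Lambda+o(1))$. The identity alignment has $\Lambda=1$, so an optimal one has $\Lambda=1-o(1)$, and (i) follows. From now on $d\le n^{0.6}$, and the model is sparse.

\medskip\noindent
\emph{Step 3: reduction to $N=N_0$.} By Markov's inequality, with high probability the conclusions of Lemmata~\ref{density}, \ref{upper} and~\ref{forest} hold for all but a fraction $n^{-4}$ of the subsamples of size $N_0$. Draw such a subsample uniformly, and keep its permutations from the optimal alignment. Denote its statistics by $M',C',Q'$.

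The variable $Q'$ lies in $[0,n^2]$ and has expectation $Q$, so $Q'\ge Q-1$ with probability at least $n^{-2}$. By Hoeffding's inequality for sampling without replacement, all entries of $M'-M$ and $C'-C$ are at most $(\log n)^{-1/2}$ in absolute value, except with probability $o(n^{-4})$. Hence some subsample has all these properties.

The conclusions that we derive below concern $C$ in cut norm, up to $o(n^2)$, and the number of entries of $M$ above each fixed level. They transfer from $(M',C')$ to $(M,C)$. We may thus assume that $N=N_0$, that the three lemmata apply, and that our alignment satisfies \eqref{LB} with $Q$ in place of $\max Q$.

\medskip\noindent
\emph{Step 4: proof of (i).} Here $n=o(\beta d^2)$. Compare \eqref{LB} in case (b) with \eqref{UB} for $t=1$, using $|\cB|=O(n)$. This gives $\Lambda=1-o(1)$, and Step 1 applies.

\medskip\noindent
\emph{Step 5: proof of (iv).} From now on $\gamma<\infty$, so $\beta d^2=O(n)$. Case (a) of \eqref{LB} gives $\beta Q\ge\log n!-o(n)$. Then \eqref{UB} with $t=2$ yields $Q_\circ+D=O(n/\log n)$. It follows that $|\cB|\ge Q-Q_\circ\ge(\kappa-o(1))n$. Lemma~\ref{density} gives $|\cB|\le(\kappa+o(1))n+D$. Therefore
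\begin{equation}\label{skeleton}
|\cB|=(\kappa+o(1))n,\qquad D=o(n),\qquad Q_\circ=o(n).
\end{equation}
A light pair of weight at least $w$ contributes at least $w^2/2$ to $Q_\circ$. A heavy pair of weight below $w$ contributes at least $1-w$ to $D$. Both kinds of pairs thus number $o(n)$, which proves (iv).

\medskip\noindent
\emph{Step 6: the second order terms.} Root the forest of Lemma~\ref{forest}. Since $\psi$ is affine and increasing, \eqref{skeleton} gives
\[
\sum_{e\in\cB}\psi(C_e)\le|\cB|\,\psi(0)+\tfrac12\log\tfrac pq\sum_{e\in\cB}|C_e|\le\kappa\sum_i\psi(r_i)+o(n).
\]
Also $\beta d^2/(2n)\to\gamma/4$. Subtracting \eqref{LB} from \eqref{UB} with $t=1$, we obtain for an admissible pair $(z,r)$
\begin{equation}\label{key}
z+\frac{\gamma\theta^2}4r^4\le\avg_i\big[\kappa\psi(r_i)-I(r_i)\big]+\frac{\gamma\theta^2}4\Lambda+o(1).
\end{equation}
Put $R=(\avg_ir_i^2)^{1/2}$.

\medskip\noindent
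\emph{Step 7: proof of (ii).} Now $\kappa\to2$. Use case (c) with a maximizer of $\Phi_\gamma$. Then \eqref{key} reads
\[
\max\Phi_\gamma\le\avg_i\Phi_\gamma(r_i)-\frac{\gamma\theta^2}4\big(\avg_ir_i^4-\Lambda\big)+o(1).
\]
Hence $\avg_i\Phi_\gamma(r_i)=\max\Phi_\gamma-o(1)$, and all the terms of \eqref{chain} agree up to $o(1)$. Agreement of the last two terms says that the variance of the $r_i^2$ vanishes. So $\avg_i(r_i-R)^2=o(1)$ and $\Phi_\gamma(R)=\max\Phi_\gamma-o(1)$. Thus $R$ is within $o(1)$ of a maximizer $r$, and $r\ge\tanh\log(p/q)$ by \eqref{fixedpoint}. Agreement of the other terms gives $\lambda_1=r^2+o(1)$ and $\Lambda=r^4+o(1)$. Step 1 now gives (ii).

\medskip\noindent
\emph{Step 8: proof of (iii).} Now $\kappa\le2$. Use case (a) in \eqref{key}. We have $z\ge0$, $\psi(x)\le\theta x$ and $I(x)\ge x^2/2$. Hence $R^2/2\le2\theta R+o(1)$, and $R^2\le16\theta^2+o(1)$.

Next, $I'(x)\to\infty$ as $x\to1$. So $z\ge\kappa\psi(1)-I(1)+c_1$ for some $c_1(\theta)>0$, uniformly in $\kappa\in[1,2]$. By uniform continuity, the average in \eqref{key} tends to $\kappa\psi(1)-I(1)$ as $R\to1$. Therefore $R^2\le1-c$ for some $c(\theta)>0$.

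Finally, $\cut C\le n^2\lambda_1\le n^2R^2$, and \eqref{MC} gives (iii). In cases (ii) and (iii) the distance from $\hmu$ to $P_\theta$ stays bounded away from zero. The last assertion of the theorem follows by passing to subsequences.
\end{proof}

\section{Discussion of the results}\label{discussion}

Fr\'echet means of unlabeled networks are computed by alternating between alignment and averaging \cite{calissano24,jain16}, and one usually worries that the algorithm misses the global optimum. Theorem~\ref{thm2} shows that the global optimum itself is misleading when $d=O(\sqrt{n/\log n})$. It has of order $n$ edges with weight close to one, although every edge probability tends to zero. It also understates the communities. In cut distance it is farther from a typical member of the sample than two typical members are from each other. More data do not help, because the theorem holds for every $N\ge\log^3n$.

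Several questions remain open. For $\gamma=0$ we bound the contrast of the mean, but we do not determine it or decide whether it vanishes. Our construction does not reach degrees that are at most polylogarithmic. We have also not treated samples of bounded size or general block models.

\section{Additional proofs}\label{proofs}

\subsection{Proof of Lemma~\ref{upper}}\label{pf-upper}

We bound an exponential moment for a fixed alignment, and then count the alignments.

\medskip\noindent
\emph{The exponential moment.} Fix the permutations and a set $\mathcal E$ of at most $9\kappa n$ pairs. The entries $X^{(k)}_{ij}$, $i<j$, are independent Bernoulli variables with parameters $\rho(1+\theta\tau^{(k)}_i\tau^{(k)}_j)$. Let
\[
Y=\beta\sum_{e\in\mathcal E}\Big(c_e-\frac{N-c_e}{16}\Big)+\frac{t\beta}{N-1}\sum_{e\notin\mathcal E}c_e(c_e-1)\,\mathbf 1\{c_e\le N/8\}.
\]
For $c>N/8$ we have $c(c-1)/(N-1)\le c-(N-c)/8$. So when $\mathcal E=\cB$, the left side of \eqref{UB} is at most $Y/N$.

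The expectation $\E e^Y$ factors over the pairs. A pair $e=\{i,j\}\in\mathcal E$ contributes at most
\[
\prod_k\big(1+\theta\tau^{(k)}_i\tau^{(k)}_j+\rho^{1/16}\big)=\exp\big(N\psi(C_e)+o(N)\big).
\]
For $e\notin\mathcal E$, the exponent is at most $\beta c_e/4$. Moreover $\pr(c_e=2)\le\frac12N^2\rho^2(1+\theta C_e)^2$ and $\pr(c_e=c)\le(2N\rho)^c$. The contribution of $e$ is therefore at most
\[
1+\tfrac12N^2\rho^2(1+\theta C_e)^2\big(e^{2t\beta/(N-1)}-1\big)+\sum_{c\ge3}(2N\rho^{3/4})^c
=1+(t+o(1))\,\beta N\rho^2(1+\theta C_e)^2 .
\]
We used $\beta=o(N)$ and $N^2\rho^{1/4}=o(1)$. The entries of $C$ sum to zero, so $\sum_e(1+\theta C_e)^2\le\frac{n^2}2(1+\theta^2\Lambda)$. Altogether,
\begin{equation}\label{mgf}
\frac1N\log\E e^Y\le\sum_{e\in\mathcal E}\psi(C_e)+(t+o(1))\frac{\beta d^2}2(1+\theta^2\Lambda)+o(n).
\end{equation}

\noindent
\emph{Counting the alignments.} Let $\tau_i=(\tau_i^{(1)},\dots,\tau_i^{(N)})$, so that $C_{ij}=\tau_i\cdot\tau_j/N$. By the singular value decomposition, $a_i\sqrt N$ is the length of the projection of $\tau_i$ on a subspace $V\subset\mathbb R^N$. This subspace has dimension at most $b$ and does not depend on $i$.

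Fix a $1/N$-net $\mathcal N$ of the unit sphere of $\mathbb R^N$, with at most $(3N)^N$ points. A \emph{description} consists of:
\begin{itemize}
\item a set $\mathcal D\subset\mathcal N$ of size at most $(3N)^b=n^{o(1)}$;
\item for each vertex $i$, a number $\bar r_i\in\{0,1/N,\dots,1\}$;
\item for each vertex $i$, a reference, which is a point of $\mathcal D$ or another vertex. References between vertices must form no directed cycle.
\end{itemize}
There are $e^{O(n\log n)}$ descriptions. Let $v_i$ be the reference of $i$ if it lies in $\mathcal D$, and let $v_i=\tau_{i'}/\sqrt N$ if it is the vertex $i'$. An alignment \emph{fits} the description if $|\tau_i\cdot v_i|\ge\bar r_i\sqrt N$ for all $i$.

For every rooted forest, every alignment fits a description with $\bar r_i\ge r_i-3/N$. To obtain $\mathcal D$, take a $1/N$-net of the unit sphere of $V$ and move each of its points to a nearest point of $\mathcal N$. The reference of $i$ is its parent if $r_i>a_i$, and the best point of $\mathcal D$ otherwise.

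Let $v$ be a unit vector and $\chi$ a uniform sign vector. The function $x\mapsto\log\cosh\sqrt x$ is concave, so $\E\exp(\lambda\sqrt N\chi\cdot v)\le(\cosh\lambda)^N$. Chernoff's bound gives $\pr(|\chi\cdot v|\ge x\sqrt N)\le2e^{-NI(x)}$. Choose the vectors $\tau_i$ in an order in which each vertex follows its reference. At most $\prod_i2^{N+1}e^{-NI(\bar r_i)}$ arrays $(\tau_i)$ fit a given description. Each array comes from at most $(n/2)!^{2N}$ alignments, and $2^n(n/2)!^2\le(n+1)\,n!$. Hence
\begin{equation}\label{count}
\sum\exp\Big(N\sum_iI(\bar r_i)-N\log n!\Big)\le e^{O(n\log n)},
\end{equation}
where the sum runs over all descriptions, all alignments that fit them, all sets $\mathcal E$, and both values of $t$.

Multiply each term of \eqref{count} by $e^Y/\E e^Y$ and apply Markov's inequality. With probability at least $1-n^{-6}$, all terms satisfy
\[
\frac YN\le\frac1N\log\E e^Y+\log n!-\sum_iI(\bar r_i)+O\Big(\frac{n\log n}N\Big).
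\]
By Lemma~\ref{density} we may take $\mathcal E=\cB$. Now \eqref{mgf} and the uniform continuity of $I$ give \eqref{UB}. \qed

\subsection{Proof of Lemma~\ref{forest}}\label{pf-forest}

We use Edmonds' description of the forest polytope \cite{edmonds71}. A nonnegative vector $x$, indexed by pairs, is a convex combination of indicators of forests if $\sum_{e\subset S}x_e\le|S|-1$ for every nonempty vertex set $S$.

Fix $\eps\in(0,1)$ and let $v_0=2(1+1/\alpha)/\eps$. Call a graph with $v$ vertices \emph{crowded} if $2\le v\le v_0$ and it has more than $(\kappa+\eps)(v-1)$ edges. Since $\rho^\kappa=1/n$, the expected number of crowded subgraphs of $A$ is $O(n\rho^\eps)=o(n)$. So each network has at most $\eps n$ of them with probability at least $15/16$. Except with probability $2^{-N}$, this holds for at least half of the sample. Assume this event and that of Lemma~\ref{density}.

The average number of heavy pairs missing from $X^{(k)}$ is $D$. Hence some $X^{(k)}$ misses at most $2D$ heavy pairs and has at most $\eps n$ crowded subgraphs. Remove from $\cB$ these missing pairs, and one edge of each of these subgraphs. The remaining set $\cB'$ contains no crowded graph. For every nonempty $S$,
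\[
\sum_{e\in\cB',\ e\subset S}M_e\le(\kappa+\eps)(|S|-1).
\]
This holds by construction if $|S|\le v_0$, and by Lemma~\ref{density} otherwise. Edmonds' theorem provides a forest $T$ with $\sum_{e\in\cB'}M_e|C_e|\le(\kappa+\eps)\sum_{e\in T}|C_e|$. Therefore
\[
\sum_{e\in\cB}|C_e|\le2D+\eps n+D+\sum_{e\in\cB'}M_e|C_e|\le\kappa\sum_{e\in T}|C_e|+3D+2\eps n .
\]
Let $\eps$ tend to zero slowly. \qed

\subsection{Proof of Lemma~\ref{common}}\label{pf-common}

The network $B$ is a disjoint union of pieces of polylogarithmic size, which we embed one at a time. Each piece has almost as many edges as the first moment allows, given the number of unused vertices. We first construct the core of a piece.

\begin{lemma}\label{core}
Let $m=h+t$, where $t\to\infty$ and $\eta=t/h$ is bounded. There is a graph $H$ with $h$ vertices, $m$ edges, bounded degrees and minimum degree at least two, such that:
\begin{enumerate}
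\item[(H1)] $\eta\cdot\operatorname{girth}(H)\to\infty$;
\item[(H2)] every subgraph with $v$ vertices and $j$ edges satisfies $\frac mhv-j\ge c\,\eta\min\{j,m-j\}$;
\item[(H3)] $|\Aut H|=e^{o(h)}$.
\end{enumerate}
The degree bound and the constant $c>0$ depend only on the bound on $\eta$.
\end{lemma}

\begin{proof}
A uniform random cubic graph is Hamiltonian with high probability \cite{rw92}. With high probability, every set $S$ of at most half its vertices has at least $c_0|S|$ outgoing edges, where $c_0>0$ is absolute \cite{bollobas88}. For each fixed $g$, its girth exceeds $g$ with probability bounded away from zero \cite{bollobas80}. So there are Hamiltonian cubic graphs $\Gamma$ on $2t$ vertices, with this expansion and with girth $g\to\infty$.

Number the vertices of $\Gamma$ as $0,\dots,2t-1$ along a Hamilton cycle, and let $f(a)=\lfloor ah/(2t)\rfloor$. The graph $H$ consists of the cycle on $\mathbb Z_h$ and of a chord $\{f(a),f(a')\}$ for each chord $\{a,a'\}$ of $\Gamma$. Every arc $S$ of the cycle satisfies
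\begin{equation}\label{arc}
\big|\,|f^{-1}(S)|-2\eta|S|\,\big|<1 .
\end{equation}
In particular, the degrees are bounded by a constant $\Delta$.

\smallskip
\emph{(H1).} If $2t\le h$, then $H$ is a subdivision of $\Gamma$ in which each edge of the Hamilton cycle has length at least $1/(4\eta)$. These edges make up at least half of any cycle of $\Gamma$, so $H$ has girth at least $g/(8\eta)$. If $2t>h$, then $H$ arises from $\Gamma$ by contracting paths with at most $\Delta$ vertices. Its girth is at least $g/\Delta$, and its minimum degree is at least three. In both cases $H$ is simple.

\smallskip
\emph{(H2).} Let $S$ be the vertex set of the subgraph. Let $x$ be the number of edges of $H[S]$ that the subgraph omits, and let $y$ be the number of edges leaving $S$. If $S=\mathbb Z_h$, then $\frac mhv-j=m-j$ and we are done. Otherwise, $S$ and its complement each consist of at most $y/2$ arcs. Summing degrees over $S$ and using \eqref{arc} gives $2(j+x)+y\le2\frac mhv+y/2$. That is,
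\[
\tfrac mhv-j\ge x+y/4 .
\]
The edges of $\Gamma$ correspond to edge-disjoint, possibly trivial, paths of $H$. So at most $y$ edges of $\Gamma$ leave $f^{-1}(S)$. Expansion and \eqref{arc} give $y\ge c_0(2\eta\min\{v,h-v\}-y/2)$. Finally, $\min\{j,m-j\}\le x+\Delta\min\{v,h-v\}$. These three inequalities imply (H2).

\smallskip
\emph{(H3).} If $2t\le h$, then $\Aut H$ embeds in $\Aut\Gamma$. So it suffices to treat a connected graph with at most $h$ vertices, degrees in $[3,\Delta]$, and girth larger than $20R$, where $R\to\infty$.

Let $Z$ be a maximal set of vertices with pairwise distances larger than $2R$. The balls of radius $R$ around them are disjoint, so $|Z|\le h2^{-R}$. Every vertex is within distance $2R$ of $Z$. Hence $Z$ can be ordered so that each point after the first is within distance $4R+1$ of an earlier one. Automorphisms thus have at most $h\Delta^{(4R+2)|Z|}=e^{o(h)}$ restrictions to $Z$.

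From any vertex, take two paths of length $2R+1$ with different first edges, and choose a point of $Z$ within distance $2R$ of each endpoint. By the girth assumption, the vertex lies on the unique shortest path between these two points. So an automorphism is determined by its restriction to $Z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{common}]
We write $L$ for any factor of the form $(\log n)^{O(1)}$, and $c$ for any positive constant. By \eqref{standing}, $Ld^{-c}\to0$.

\medskip\noindent
\emph{The pieces.} Let $h=\lceil\log^3n\rceil$, $\ell=Kh$ and $s=h+\ell$. In cases (a) and (b), $K=0$. In case (c), $K$ is a large integer that depends on $\eps$. For each integer $u\in[n/\log^2n,\,n/2]$, let $m$ be the largest integer such that
\begin{equation}\label{budget}
\beta(m+2\ell)\le s\log(2u)+s(z-\eps).
\end{equation}
In case (c), $n\rho^2\asymp1/\log n$. So in all cases $\beta m/h=\log n+O(\log\log n)$. With $\eta=m/h-1$, this gives
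\begin{equation}\label{scales}
m/h=\kappa+o(1),\qquad n/L\le\rho^{-m/h}\le nL,\qquad\rho^\eta=d^{-1+o(1)},\qquad\eta h\to\infty .
\end{equation}
All estimates are uniform in $u$.

Take $H$ from Lemma~\ref{core} and call its vertices \emph{hubs}. For each $i\in\mathbb Z_h$ and $1\le a\le K$, add a \emph{connector} adjacent to $i$ and $i+a$. The resulting piece $F=F_u$ has $s$ vertices and $m+2\ell$ edges. Two hubs share at most one connector.

\medskip\noindent
\emph{The first moment.} Fix a set $U$ with $u$ vertices in each community. In case (c), reserve $\lfloor u/K\rfloor$ of them in each community for hubs, and the rest for connectors. Let $\Omega$ be the set of injections $\phi:V(F)\to U$ that respect this reservation and send exactly $h_+$ hubs and $\ell_+$ connectors to the first community. Let $E_\phi$ be the event that $\phi(F)\subset A$, and let $\nu=\sum_{\phi\in\Omega}\pr(E_\phi)$. We claim that $h_+$ and $\ell_+$ can be chosen so that
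\begin{equation}\label{firstmoment}
\log\nu\ge s\log(2u)-\beta(m+2\ell)+s(z-\eps/2)\ge\eps s/2 .
\end{equation}
The second inequality is \eqref{budget}. We check the first in each case.

In case (a), the sum of $\nu$ over the $h+1$ values of $h_+$ is at least $(2u-2h)^h\rho^m\mathcal Z$, where
\[
\mathcal Z=\E\prod_{\{i,j\}\in H}(1+\theta\chi_i\chi_j)
\]
for uniform signs $\chi$. Expanding the product shows that $\mathcal Z\ge1$. Changing measure to independent signs of mean $x$ and applying Jensen's inequality gives $\log\mathcal Z\ge m\psi(x^2)-hI(x)$. So $\log\mathcal Z\ge(z-o(1))h$, and the best value of $h_+$ satisfies \eqref{firstmoment}.

In case (b), take $h_+=h$. Then $\nu\ge(u-h)^hp^m$, which suffices because $p=\rho e^{\psi(1)}$ and $I(1)=\log2$.

In case (c), take $h_+=h$ and $\ell_+=\lceil\ell(1+r)/2\rceil$. Then
\[
\nu=(1+o(1))\Big(\frac uK\Big)^hp^m\binom{\ell}{\ell_+}\Big(u-\frac uK\Big)^{\ell}p^{2\ell_+}q^{2(\ell-\ell_+)} .
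\]
Its logarithm is $s\log(2u)-\beta(m+2\ell)+sz+O(h\log K)$, with an implied constant independent of $K$. This gives \eqref{firstmoment} for large $K$.

\medskip\noindent
\emph{The second moment.} Write $\phi'\sim\phi$ if $\phi'(F)$ and $\phi(F)$ share an edge. We claim that for every $\phi\in\Omega$,
\begin{equation}\label{secondmoment}
\sum_{\phi'\sim\phi}\pr(E_{\phi'}\mid E_\phi)=o(\nu/n).
\end{equation}
Let $F'$ be the subgraph of $F$, without isolated vertices, formed by the edges that $\phi'$ maps into $\phi(F)$. Let $H'$ be the subgraph formed by those of its edges that belong to $H$. Say that $H'$ has $j$ edges and $v\le2j$ vertices.

\smallskip
\emph{Small overlaps: $j\le m/2$.} For $j\ge1$ we have
\begin{equation}\label{small}
n^{-v}\rho^{-j}\le n^{-1}(Ld^{-c})^j .
\end{equation}
If $H'$ is a forest, this follows from $v\ge j+1$. Otherwise, \eqref{scales} and (H2) give $n^{-v}\rho^{-j}\le L^j\rho^{c\eta j}$. By (H1), $\eta j\to\infty$, so $\rho^{c\eta j/2}\le1/n$, and \eqref{small} follows.

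Suppose that $F'$ contains $a\ge1$ hubs. Then it has $O(a)$ vertices and edges, so there are at most $L^a$ choices for $F'$ and the restriction of $\phi'$ to $V(F')$. The communities and the reservation divide $U$ into cells of size at least $n/L$. Both $\Omega$ and the probabilities $\pr(E_{\phi'})$ are invariant under permutations within cells. Each choice therefore contributes to \eqref{secondmoment} at most
\[
\nu\,(L/n)^{|V(F')|}\,q^{-|F'|}.
\]
In this product, a connector of degree one in $F'$ accounts for a factor at most $L/d$. A connector of degree two accounts for $L/(nq^2)$, which is again of the form $L$.

If $a=1$, there is a connector of degree one. So the terms with $j=0$ total at most
\[
\nu\Big(\frac L{nd}+\sum_{a\ge2}(L/n)^a\Big)=o(\nu/n).
\]
By \eqref{small}, the terms with $j\ge1$ total at most
\[
\frac\nu n\sum_{j\ge1}\sum_{v\le2j}\sum_{a\ge v}(L/n)^{a-v}(Ld^{-c})^j=o(\nu/n).
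\]

\emph{Large overlaps: $j>m/2$.} Put $x=m-j$. Since $H$ has minimum degree at least two, $h-v\le x$. By \eqref{scales} and (H2),
\begin{equation}\label{large}
n^{h-v}p^x\le L^x\rho^{\frac mhv-j}\le(Ld^{-c})^x .
\end{equation}
There are at most $L^x$ choices for $H'$. Because of the reservation, $\phi^{-1}\circ\phi'$ embeds $H'$ in $H$. Extend this embedding to a permutation $\omega$ of the hubs. The graph $\omega(H)$ shares at least $m-x$ edges with $H$. There are at most $L^x$ such graphs, and each arises from $|\Aut H|$ permutations. So there are at most $L^x|\Aut H|$ choices for $H'$ and the restriction of $\phi'$ to $V(H')$.

The other hubs and the other edges of $H$ contribute at most \eqref{large}. Once the hubs are placed, consider a connector. At most one position puts both its edges in $\phi(F)$, and at most $4K$ positions put exactly one there. Summing over its positions gives a factor at most $1+4Kp+np^2=1+o(1)$. By (H3), the large overlaps total at most
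\[
|\Aut H|\,(1+o(1))^\ell\sum_{x\ge0}(Ld^{-c})^x=e^{o(s)} .
\]
This is $o(\nu/n)$ by \eqref{firstmoment}, because $s\ge\log^3n$. We have proved \eqref{secondmoment}.

\medskip\noindent
\emph{Packing the pieces.} Janson's inequality \cite[Theorem 2.14]{jlr00} bounds the probability that no $E_\phi$ occurs by $\exp(-\nu^2/(2\bar\Delta))$. Here $\bar\Delta=\sum\pr(E_\phi\cap E_{\phi'})$, summed over the ordered pairs $\phi\sim\phi'$, including $\phi=\phi'$. By \eqref{secondmoment}, the bound is at most $e^{-3n}$ for large $n$. There are at most $2^n$ sets $U$. So with probability at least $1-e^{-n}$, every $U$, for every $u$, contains a copy of $F_u$ of the prescribed kind. It also contains a \emph{mirror} copy, in which the roles of the communities are exchanged.

Let $u_i=n/2-is$ for $i=1,2,\dots$, as long as $u_i\ge n/\log^2n$. At the start of step $i$, each community has $u_i+s$ unused vertices. Remove a copy of $F_{u_i}$ and then a mirror copy. This is possible because each community has at least $u_i$ unused vertices at both times. Afterwards each has exactly $u_i$.

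Let $B$ be the disjoint union of two copies of each $F_{u_i}$ and of $O(n/\log^2n)$ isolated vertices. We have shown that $A$ contains a copy of $B$. Since $m$ is maximal in \eqref{budget} and $\beta=o(s)$,
\[
\beta|B|=\sum_i2s\big(\log(n-2is)+z-\eps+o(1)\big)=\log n!+(z-\eps+o(1))\,n .
\]
In particular $|B|=(\kappa+o(1))n$.

Let $\xi$ be $+1$ on the first copies, $-1$ on the mirror copies, and balanced on the isolated vertices. In cases (b) and (c), each piece contributes $h+2\ell_+-\ell\ge rs$ to $(\sigma\circ\pi)\cdot\xi$, so this product is at least $(r-o(1))n$. In case (a), $r=0$ and there is nothing to check.
\end{proof}

\end{document}
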